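\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jmin}{\bar{J}_{\min}}
\newcommand{\Jlin}{\bar{J}_{\mathrm{lin}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Kissing numbers in the finite-dimensional Witsenhausen counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lattice quantization and linear control together are known to come within a constant factor of the optimal cost of Witsenhausen's counterexample at every vector length. This paper asks exactly how much the vector length is worth, and how an optimal controller arranges its quantization points. For each fixed length $m$ and fixed initial standard deviation $\sigma_0>1/2$, we find the sharp asymptotics of the gap between the best linear cost and the optimal cost as the control weight $k$ tends to zero. The gap is asymptotic to an explicit function of $(k,\sigma_0)$ times $A/m$, where $A$ is the largest number of unit vectors in $\R^m$ at mutual distance at least $1-1/(4\sigma_0^2)$. Once $\sigma_0$ is large enough, $A$ is the kissing number of $\R^m$. Strategies that attain the gap must approach a maximal spherical code, and in dimension $9$ no lattice quantizer attains it, with or without a slope. We also show that for fixed $m$, quantizing to a suitable sphere packing is optimal within a factor $1+o(1)$ as $k\to0$, uniformly over $\sigma_0\geq 1/2$.
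\end{abstract}

\section{Introduction}

Witsenhausen's counterexample~\cite{Wit} is the standard example of a linear-quadratic-Gaussian problem in which nonlinear control pays. One controller moves a Gaussian state of variance $\sigma_0^2$, at a price of $k^2$ per unit of energy. A second controller must then estimate the new state through noise. Mitter and Sahai~\cite{MS} showed that quantizing the state can beat every linear strategy by an unbounded factor. Two lines of later work are relevant here.

The first line replaces the state by a vector of length $m$. Grover and Sahai~\cite{GS} located the cost within a constant factor as $m\to\infty$, and the factor was brought down numerically to $1.3$ in~\cite{GWS}. Grover, Park and Sahai~\cite{GPS} treated $m$ as a parameter of the problem. They proved that linear and lattice-based strategies are within a factor $100\xi^2$ of optimal, where $\xi$ is the ratio of the covering radius of the lattice to its packing radius. Numerically they obtained a factor of $8$ for $m=1$, and $14.75$ for $m=2$ with the hexagonal lattice. They also suggested that dirty-paper coding, which adds a slope to the quantizer, might be optimal at finite lengths. In their work the arrangement of the points enters only the upper bound. It may therefore be a feature of the strategy and not of the problem.

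The second line concerns the optimum of the scalar problem. Wu and Verd\'u~\cite{WV} studied it through optimal transport, and Ajorlou and Jadbabaie~\cite{AJ} constructed locally optimal sloped quantizers. Lu and Li~\cite{LL} recently found the exact region in which linear control is optimal. It contains all $k$ if $\sigma_0\leq1/2$, and excludes small $k$ if $\sigma_0>1/2$. Quartz \textit{et al.}~\cite{QSDL} certified the cost at $(k,\sigma_0)=(0.2,5)$ to within $0.01\%$. Etesami and Touri~\cite{ET} proved that a nonlinear optimal first controller has no closed form, and they survey other recent manuscripts. On the line, however, quantization points have no directions to choose from.

This leaves a question that we have not seen asked: \emph{does the optimal cost itself depend on the discrete geometry of $\R^m$, and if so, through which quantity?} We answer it for cheap control. Let $\Jlin$ and $\Jmin$ be the best linear cost and the optimal cost per dimension. Let $A_m(\nu)$ be the largest number of unit vectors in $\R^m$ at mutual distance at least $\nu$. We prove that for fixed $m$ and fixed $\sigma_0>1/2$, as $k\to0$,
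\begin{equation}
\label{eq:intro}
\Jlin-\Jmin(m,k^2,\sigma_0^2)\;\sim\;\frac1m\,A_m\!\left(1-\frac{1}{4\sigma_0^2}\right)\Gamma(k,\sigma_0).
\end{equation}
The function $\Gamma$ is given explicitly in~\eqref{eq:Gamma} and does not depend on $m$. As far as we know, \eqref{eq:intro} is new even for $m=1$.

Some values show what this means. For every large enough $\sigma_0$, the count in~\eqref{eq:intro} is the kissing number. The advantage of nonlinear control per dimension at lengths $2,3,4,8$ and $24$ is then asymptotically $\frac32$, $2$, $3$, $15$ and $4095$ times the scalar advantage. The advantage is of smaller order than the cost $k^2\sigma_0^2$, although at $\sigma_0=5$ its exponent in $k$ is only about $2.08$. In the plane, the optimal controller surrounds the origin with six points if $\sigma_0=5$. If $\sigma_0=1$ it uses eight, which is more than a lattice can supply.

Several ingredients have precedents. Lu and Li~\cite[Section 2.3]{LL} beat linear control by sending one Gaussian tail to a single distant point. Our strategy uses many such points and optimizes their distance. The estimation of a rare distant point is classical in sparse estimation~\cite{DJHS}. Our lower bound uses the fact that one estimator cannot be very accurate at two points a moderate distance apart. This goes back to Le Cam's two-point method and the constrained risk inequality of Brown and Low~\cite{BL}, and it is used for the scalar counterexample in~\cite{QSDL}. The main new step is to reduce an arbitrary $m$-dimensional strategy to separate one-point problems, with an error that is small compared with $\Gamma$.

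Section~\ref{sec:notation} states the problem. Section~\ref{sec:upper} gives the strategies and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:main} combines them, describes all asymptotically optimal first controllers, and draws the consequences for lattices. Section~\ref{sec:packing} treats the leading term of the cost uniformly in $\sigma_0$, and Section~\ref{sec:conclusions} lists what remains open.

\section{Notation and problem statement}
\label{sec:notation}

We write $\sigma$ for $\sigma_0$ and $|\cdot|$ for the Euclidean norm. The standard Gaussian densities on $\R$ and $\R^m$ are $\phi$ and $\varphi$, and $Q(t)=\int_t^\infty\phi$. The expectation of $Y$ on an event $S$ is $\E[Y;S]$. Put
\[
\eps=k^2,\qquad L=\ln(1/\eps).
\]
The problem $W(m,k^2,\sigma_0^2)$ of~\cite{GPS} is the following.
\begin{itemize}
\item The initial state $X\sim\mathcal N(0,\sigma^2\mathbb I_m)$ and the noise $Z\sim\mathcal N(0,\mathbb I_m)$ are independent.
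\item A strategy is a pair of Borel maps $f,g:\R^m\to\R^m$. The first controller moves the state to $f(X)$. The second estimates it by $g(f(X)+Z)$.
\item Moving the state from $x$ to $u$ costs
\[
c_g(x,u)=\eps|x-u|^2+V_g(u),\qquad\text{where } V_g(u)=\E|u-g(u+Z)|^2 .
\]
The cost of the strategy is $\frac1m\E\, c_g(X,f(X))$. Its infimum is $\Jmin(m,k^2,\sigma_0^2)$.
\end{itemize}

The best linear strategy\footnote{Matrix gains do not help. If $f(x)=Mx$, the least estimation error depends only on the singular values $s_i$ of $M$, and $\|\mathbb I-M\|_F^2\geq\sum_i(1-s_i)^2$.} $f(x)=\lambda x$, $g(y)=\kappa y$ has cost
\[
\Jlin=\min_{\lambda,\kappa}\;\eps\sigma^2(1-\lambda)^2+(1-\kappa)^2\lambda^2\sigma^2+\kappa^2\;\leq\;\eps\sigma^2 .
\]
From now on $(\lambda,\kappa)$ is a minimizer. It satisfies $\lambda=\eps/(\eps+(1-\kappa)^2)$ and $\kappa=\lambda^2\sigma^2/(1+\lambda^2\sigma^2)$. In particular
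\begin{equation}
\label{eq:orth}
\E[\lambda X\mid \lambda X+Z]=\kappa(\lambda X+Z).
\end{equation}
Since $\kappa^2\leq\eps\sigma^2$, we have $\lambda=O(\eps)$ and $\kappa=O(\eps^2)$. The \emph{gain} of a strategy is its total saving over linear control,
\[
\Delta=m\Jlin-\E\, c_g(X,f(X)).
\]

Except in Section~\ref{sec:packing}, $m$ and $\sigma>1/2$ are fixed, and constants $C$ may depend on them. Limits are taken along any sequence $\eps\to0$, and strategies may depend on $\eps$ in any way. Define
\[
\nu=1-\frac1{4\sigma^2},\qquad \beta=\frac1{\nu^2\sigma^2},\qquad q=\frac\nu2\Big(1-\frac\nu2\Big),\qquad t_0=\frac{\sqrt{2L}}{\nu},
\]
so that $e^{-t_0^2/(2\sigma^2)}=\eps^\beta$. The function in~\eqref{eq:intro} is
\begin{equation}
\label{eq:Gamma}
\Gamma=\frac{1}{eq\beta}\left(\frac{e^{4q\sigma^2-1}\sin(\pi\nu/2)}{q\sigma}\right)^{\beta}\frac{\eps^{1+\beta}}{(4\pi\beta L)^{\beta(1+4q\sigma^2)/2}} .
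\end{equation}

One elementary estimate is used several times. Suppose that $0\leq H(y)\leq C(L^2+|y|^2)$, and that $Y\sim\mathcal N(v,s\mathbb I_m)$ with $|v|\leq\eps^{1/3}$ and $|s-1|\leq\eps^{1/3}$. Then, uniformly,
\begin{equation}
\label{eq:compare}
\E H(Y)=(1+o(1))\,\E H(Z)+o(\eps^{2+\beta}).
\end{equation}
Indeed, the ratio of the two densities is $1+o(1)$ on $|y|\leq L$, and the region $|y|>L$ contributes $O(e^{-L^2/4})$ to either expectation.

\section{Spherical-code-based quantization strategies}
\label{sec:upper}

\begin{definition}[Spherical code]
A $\nu$-code is a set of unit vectors in $\R^m$ at mutual distance at least $\nu$. The largest size of a $\nu$-code is $A_m(\nu)$, and a code of that size is called maximal.
\end{definition}

\begin{definition}[Kissing numbers]
The kissing number is $\tau_m=A_m(1)$. The lattice kissing number $\tau_m^{\mathrm{lat}}$ is the largest number of shortest nonzero vectors in a lattice in $\R^m$.
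\end{definition}

By compactness of the sphere, for each $\nu\in(0,1]$,
\begin{equation}
\label{eq:usc}
A_m(\nu-\delta)=A_m(\nu)\quad\text{for all small enough }\delta>0 .
\end{equation}

Here is an informal reason for the value of $\nu$. A quantization point at a large distance $a$ from the origin is used with probability about $e^{-a^2/(8\sigma^2)}$. Because it is so much rarer than the origin, the decision boundary between the two is shifted toward it by $a/(8\sigma^2)$. That leaves it a noise margin of $\nu a/2$. Two such points are equally rare, so the margin between them is half their distance. They can therefore be placed as close as $\nu a$ before they begin to interfere with each other.

We first compute what one point can earn. Let $X'\sim\mathcal N(0,\sigma^2)$ be scalar. For $a,t>0$ and $p=Q(t/\sigma)$, put
\begin{align*}
B(a,p)&=a^2\int_{\R}\frac{p\,\phi(y-a)\,\phi(y)}{p\,\phi(y-a)+\phi(y)}\,dy,\\
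G(a,t)&=\eps\,\E[2aX'-a^2;\,X'>t]-B(a,p).
\end{align*}
The first term of $G$ is the control cost saved by sending $\{X'>t\}$ to $a$ instead of $0$. The second is the cost of confusing $a$ with $0$. Call $(a,t)$ \emph{admissible} if $t\sim t_0$ and $a\sim2t_0$. Set
\[
p_*=q\beta\,\Gamma/\eps,\qquad t_*=\sigma Q^{-1}(p_*),\qquad a_*=2t_*-\frac1{\nu t_*}.
\]

\begin{lemma}
\label{lem:onepoint}
\begin{enumerate}
\item[(i)] The pair $(a_*,t_*)$ is admissible. It satisfies $G(a_*,t_*)\sim\Gamma$, $B(a_*,p_*)=O(\eps p_*)$ and $a_*^2\,Q(\nu a_*/2)=o(\eps)$.
\item[(ii)] For admissible $(a,t)$, the range $a/4\leq y\leq2a$ carries a fraction $1-o(1)$ of the integral defining $B(a,p)$.
\item[(iii)] Let $(a,t)$ be admissible and let $\widetilde G=G(a,t)+o(1)(\eps p+B(a,p))$. Then $\widetilde G\leq(1+o(1))\Gamma$. If also $\widetilde G\geq(1-o(1))\Gamma$, then $p\sim p_*$ and $a=a_*+o(1)$.
\end{enumerate}
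\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:onepoint}.
\end{IEEEproof}

Given a $\nu$-code $e_1,\dots,e_N$, let $e(y)$ be a code vector that maximizes $y\cdot e_j$, with ties broken by index. The strategy is
\begin{equation}
\label{eq:strategy}
f(x)=\begin{cases}a_*e(x)&\text{if }x\cdot e(x)>t_*,\\ \lambda x&\text{otherwise,}\end{cases}
\qquad g(y)=\kappa y+h(y),
\end{equation}
where
\[
h(y)=a_*\,\psi(y\cdot e(y))\,e(y),\qquad \psi(s)=\frac{p_*\phi(s-a_*)}{p_*\phi(s-a_*)+\phi(s)} .
\]

\begin{theorem}
\label{thm:upper}
Fix $m\geq1$, $\sigma_0>1/2$ and a $\nu$-code of size $N$. As $k\to0$, the strategy~\eqref{eq:strategy} has gain $\Delta\geq(N-o(1))\Gamma$.
\end{theorem}

\begin{IEEEproof}
We drop the stars, and note that $\eps p$ is a constant multiple of $\Gamma$. Let
\[
B_0=a^2\int\psi(s)^2\phi(s)\,ds,\qquad B_1=a^2\int(1-\psi(s))^2\phi(s-a)\,ds .
\]
Then $B_0+pB_1=B(a,p)$. By Lemma~\ref{lem:onepoint}(i), $B_0=O(\Gamma)$ and $B_1=O(\eps)$.

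Suppose first that only the second controller is changed. We have $|h(y)|^2\leq a^2\sum_j\psi(y\cdot e_j)^2$. So~\eqref{eq:orth} and~\eqref{eq:compare} give
\begin{equation}
\label{eq:falsealarm}
\E\,c_g(X,\lambda X)=m\Jlin+\E|h(\lambda X+Z)|^2\leq m\Jlin+NB_0+o(\Gamma).
\end{equation}

Next we bound the estimation error at a code point. The event $e(ae_j+Z)\neq e_j$ has probability at most $NQ(\nu a/2)$. Hence
\[
\E|ae_j-h(ae_j+Z)|^2\leq B_1+4a^2NQ(\nu a/2)=B_1+o(\eps).
\]
The term $\kappa(ae_j+Z)$ has root mean square $o(\sqrt\eps)$, so $V_g(ae_j)\leq B_1+o(\eps)$ as well.

Now change the first controller. On the set where $f(x)=ae_j$ by the first rule in~\eqref{eq:strategy}, it saves
\begin{equation}
\label{eq:save}
c_g(x,\lambda x)-c_g(x,ae_j)\geq\eps(2a\,x\cdot e_j-a^2)-B_1-o(\eps)-2\eps\lambda|x|^2 .
\end{equation}
This set is the half-space $\{x\cdot e_j>t\}$, less part of its overlaps with the other half-spaces. Since $|e_i+e_j|^2\leq4-\nu^2$, each overlap has probability at most
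\[
Q\Big(\frac{2t}{\sigma\sqrt{4-\nu^2}}\Big)=p^{4/(4-\nu^2)+o(1)} .
\]
The right side of~\eqref{eq:save} is $O(\eps(L+|x|^2))$. Splitting at $|x|=L$ shows that the overlaps contribute $o(\eps p)$ to its integral. Over the half-space, the last term of~\eqref{eq:save} integrates to $O(\eps^2Lp)=o(\eps p)$. Summing over $j$ and using~\eqref{eq:falsealarm},
\[
\Delta\geq N\big(\eps\,\E[2aX'-a^2;X'>t]-pB_1-B_0\big)-o(\Gamma)=N\,G(a,t)-o(\Gamma).
\]
Lemma~\ref{lem:onepoint}(i) completes the proof.
\end{IEEEproof}

\section{Lower bounds on the cost}
\label{sec:lower}

We begin by showing that the states which a second controller estimates well form tiny, widely separated clusters. Put
\[
r=\sqrt{7\eps L^3},\qquad d_0=2Q^{-1}(2\eps L^3)\sim\sqrt{8L}.
\]

\begin{lemma}
\label{lem:sep}
Let $\eps$ be small enough. For any $g$, the set $\{u:V_g(u)\leq\eps L^3\}$ is a union of clusters of diameter at most $r$, at mutual distance at least $d_0$.
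\end{lemma}
\begin{IEEEproof}
Let $u,u'$ lie in the set and let $d=|u-u'|$. For every $y$ we have $|u-g(y)|^2+|u'-g(y)|^2\geq d^2/2$. Therefore
\[
2\eps L^3\geq\frac{d^2}{2}\int\min\{\varphi(y-u),\varphi(y-u')\}\,dy=d^2\,Q(d/2).
\]
If $d\leq1$, then $Q(d/2)>0.3$ and so $d\leq r$. If $d>1$, then $d\geq d_0$. Since $2r<d_0$, being within distance $r$ is an equivalence relation on the set.
\end{IEEEproof}

One cluster lies near the origin and receives almost all of the probability. The difficulty is that the cost incurred there is much larger than $\Gamma$, so it must be compared very accurately with the linear cost. The next lemma does this. It says that any gain comes from the other clusters, and that they must pay for the distortion $h$ that they cause in the linear estimator.

\begin{lemma}
\label{lem:reduce}
Let $(f,g)$ have gain $\Delta\geq0$. For small $\eps$ there are a positive number $\zeta=o(1)$, a Borel map $h:\R^m\to\R^m$, an integer $0\leq n\leq L^m$, points $v_0=0$ and $v_j=a_je_j$ with $a_j>0$, $|e_j|=1$ for $1\leq j\leq n$, and disjoint events $S_0,\dots,S_n$ with the following properties. Write
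\begin{gather*}
\eta=\E|h(Z)|^2,\qquad V_j=\int|v_j-\kappa y-h(y)|^2\varphi(y-v_j)\,dy,\\
P_j=\eps(2a_j\,X\cdot e_j-a_j^2+\zeta)-V_j,
\end{gather*}
and let $S_\infty$ be the complement of $S_0\cup\dots\cup S_n$. Then:
\begin{enumerate}
\item[(a)] The points $v_0,\dots,v_n$ are at mutual distance at least $d_0$. For $j\geq1$, $a_j\leq6L$ and $V_j\leq\eps L^3$.
\item[(b)] $|f(X)-v_j|\leq\zeta$ on $S_j$, for $0\leq j\leq n$.
\item[(c)] $\displaystyle \Delta+(1-\zeta)\eta+\eps\Pr(S_\infty)\leq\sum_{j=1}^n\E[P_j;S_j]+3\eps^{2+\beta}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reduce}.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
Fix $m\geq1$ and $\sigma_0>1/2$. As $k\to0$, every strategy has gain $\Delta\leq(A_m(\nu)+o(1))\Gamma$.
\end{theorem}

\begin{IEEEproof}
We may assume that $\Delta\geq0$ and apply Lemma~\ref{lem:reduce}. Since $\eps^{2+\beta}=o(\Gamma)$, we may also assume that $n\geq1$. Write $P_j=2\eps a_j(X\cdot e_j-t_j)$. This defines $t_j$, and $t_j\geq a_j/2-o(1)$. Put $p_j=Q(t_j/\sigma)$ and $T_j=\E[P_j;X\cdot e_j>t_j]$. Then
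\begin{equation}
\label{eq:Tj}
\E[P_j;S_j]\leq T_j\leq C\eps L\,e^{-t_j^2/(2\sigma^2)} .
\end{equation}

\textit{Step 1: no point is too close to the origin.} Let $a_1$ be the smallest of the $a_j$. We claim that $a_1\geq(2-o(1))t_0$. Otherwise $a_1/(2t_0)\to\alpha<1$ along a subsequence, and $\alpha>0$ by (a). From (c) and~\eqref{eq:Tj},
\[
\eta\leq\eps^{1+\beta\alpha^2-o(1)} .
\]
Consider the test that chooses $v_1$ over $0$ when $|h(y)|\geq1$. If $y=Z$, it errs with probability at most $\eta$. If $y=v_1+Z$, an error forces $|v_1-h(y)|\geq2$. This has probability at most $\eps L^3$, because
\[
\E|v_1-h(v_1+Z)|^2\leq2V_1+O(\kappa^2L^2)\leq3\eps L^3 .
\]
By the Neyman--Pearson lemma, error probabilities of at most $\pi_0$ and $\pi_1$ require $a_1\geq Q^{-1}(\pi_0)+Q^{-1}(\pi_1)$. Dividing by $\sqrt{2L}$ and passing to the limit gives
\[
\frac{2\alpha}{\nu}\geq\sqrt{1+\frac{\alpha^2}{\nu^2\sigma^2}}+1 .
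\]
Subtract $1$ and square. The result is $\alpha^2(4-\sigma^{-2})\geq4\alpha\nu$, that is, $\alpha\geq1$. This contradiction proves the claim.

\textit{Step 2: the points that matter form a code.} Call $j\geq 1$ \emph{inner} if $t_j\leq t_0+1$, and \emph{outer} otherwise. By~\eqref{eq:Tj},
\[
\sum_{j\text{ outer}}T_j\leq CL^{m+1}\eps^{1+\beta}e^{-t_0/\sigma^2}=o(\Gamma).
\]
For inner $j$, Step 1 gives $(2-o(1))t_0\leq a_j\leq2t_j+o(1)\leq2t_0+3$. So $(a_j,t_j)$ is admissible. For distinct inner $i$ and $j$, (a) now gives
\[
|e_i-e_j|\geq \frac{d_0}{2t_0}-o(1)=\nu-o(1).
\]
By~\eqref{eq:usc}, there are eventually at most $A_m(\nu)$ inner indices.

\textit{Step 3: each inner point pays for its own share of $\eta$.} For inner $j$ let
\[
R_j=\{y:\ a_j/4\leq y\cdot e_j\leq2a_j,\ \ |y-(y\cdot e_j)e_j|\leq L^{1/4}\},\qquad \eta_j=\int_{R_j}|h|^2\varphi .
\]
Points of $R_j$ make an angle $o(1)$ with $e_j$. So these cylinders are disjoint, and $\sum_j\eta_j\leq\eta$. For weights $w_0,w_1>0$ and vectors $v,h$,
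\[
w_1|v-h|^2+w_0|h|^2\geq\frac{w_0w_1}{w_0+w_1}|v|^2 .
\]
Applying this at each $y\in R_j$ gives
\[
p_jV_j+\eta_j\geq\int_{R_j}\frac{p_j\varphi(y-v_j)\varphi(y)}{p_j\varphi(y-v_j)+\varphi(y)}\,|v_j-\kappa y|^2\,dy\geq(1-o(1))B(a_j,p_j).
\]
For the last step, note that $|v_j-\kappa y|\sim a_j$ on $R_j$. The coordinates orthogonal to $e_j$ then integrate to $1-o(1)$, and Lemma~\ref{lem:onepoint}(ii) handles the remaining coordinate. Since $T_j=\eps\,\E[2a_jX'-a_j^2+\zeta;X'>t_j]-p_jV_j$, Lemma~\ref{lem:onepoint}(iii) yields
\begin{equation}
\label{eq:each}
T_j-(1-\zeta)\eta_j\leq G(a_j,t_j)+o(1)\big(\eps p_j+B(a_j,p_j)\big)\leq(1+o(1))\Gamma .
\end{equation}

Let $H_j$ be the event $\{X\cdot e_j>t_j\}$. Then $T_j-\E[P_j;S_j]=\E[|P_j|;S_j\triangle H_j]$, so (c) implies
\begin{equation}
\label{eq:final}
\Delta+\eps\Pr(S_\infty)+\sum_{j=1}^n\E[|P_j|;S_j\triangle H_j]\leq\sum_{j\text{ inner}}\big(T_j-(1-\zeta)\eta_j\big)+o(\Gamma).
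\end{equation}
By Step 2 and~\eqref{eq:each}, the right side is at most $(A_m(\nu)+o(1))\Gamma$.
\end{IEEEproof}

\section{Maximal spherical codes attain the optimal gain as $k\to0$}
\label{sec:main}

\begin{theorem}[Sharp asymptotics and structure]
\label{thm:main}
Fix $m\geq1$ and $\sigma_0>1/2$. Let $\nu=1-1/(4\sigma_0^2)$ and $A=A_m(\nu)$. As $k\to0$,
\[
\Jmin(m,k^2,\sigma_0^2)=\Jlin-\frac{A+o(1)}{m}\,\Gamma .
\]
Further, suppose that a strategy has gain $(A-o(1))\Gamma$. Then there are unit vectors $e_1,\dots,e_A$, depending on $k$ and at mutual distance at least $\nu-o(1)$, such that outside an event of probability $o(p_*)$,
\begin{equation}
\label{eq:structure}
f(X)=\begin{cases}a_*e_j+o(1)&\text{if }X\cdot e_j>t_*,\\ o(1)&\text{if }X\cdot e_j\leq t_*\text{ for all }j.\end{cases}
\end{equation}
The $o(1)$ terms are uniform in $X$. Each of the $A$ half-spaces has probability $p_*$.
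\end{theorem}

\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

Suppose that $\Delta=(A-o(1))\Gamma$. By~\eqref{eq:each} and~\eqref{eq:final}, there are eventually exactly $A$ inner indices, and~\eqref{eq:each} is asymptotically tight for each. Lemma~\ref{lem:onepoint}(iii) gives $p_j\sim p_*$ and $a_j=a_*+o(1)$ for these indices. It also follows from~\eqref{eq:final} that $\Pr(S_\infty)=o(p_*)$ and $\sum_j\E[|P_j|;S_j\triangle H_j]=o(\eps p_*)$. For fixed $\delta\in(0,1)$, Markov's inequality then gives
\[
\sum_{j=1}^n\Pr(S_j\triangle H_j)\leq\sum_{j=1}^n\Pr\Big(|X'-t_j|\leq\frac{\delta}{2a_j}\Big)+o(p_*).
\]
Each inner term on the right is at most $C\delta p_*$. The outer terms sum to $o(p_*)$ as in Step 2, and so do the outer probabilities $p_j$. Since $\delta$ is arbitrary, $\Pr(S_j\triangle H_j)=o(p_*)$ for inner $j$, and the outer events $S_j$ have total probability $o(p_*)$. Replacing $t_j$ by $t_*$ changes an inner $H_j$ by an event of probability $|p_j-p_*|=o(p_*)$. Now~\eqref{eq:structure} follows from Lemma~\ref{lem:reduce}(b).
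\end{IEEEproof}

Since $A_1(\nu)=2$, the factor $\Gamma$ cancels in a comparison with the scalar problem. Together with~\eqref{eq:usc} at $\nu=1$, this gives the following.

\begin{corollary}
\label{cor:kissing}
For every $m\geq1$ and $\sigma_0>1/2$,
\[
\lim_{k\to0}\frac{\Jlin-\Jmin(m,k^2,\sigma_0^2)}{\Jlin-\Jmin(1,k^2,\sigma_0^2)}=\frac{1}{2m}\,A_m\!\left(1-\frac1{4\sigma_0^2}\right).
\]
For all $\sigma_0$ above a threshold that depends on $m$, the limit is $\tau_m/(2m)$.
\end{corollary}

The ratios quoted in the introduction come from $\tau_m=6,12,24,240,196560$ for $m=2,3,4,8,24$~\cite{CS,Musin}. The planar counts come from $A_2(\nu)=\lfloor\pi/\arcsin(\nu/2)\rfloor$.

Every limit of the directions in~\eqref{eq:structure} is a maximal $\nu$-code. Uniqueness theorems for codes therefore become statements about optimal controllers. For example, take $m=4$ and $\sigma_0=(1+\sqrt5)/4$, so that $\nu=2\sin(\pi/10)$. The only maximal code consists of the $120$ vertices of the $600$-cell~\cite{BD}, so the directions converge to it up to isometry. In dimensions $8$ and $24$, the only maximal $1$-codes are the normalized shortest vectors of $E_8$ and of the Leech lattice~\cite{BS}. The directions approach these codes, up to isometry, if we let $k\to0$ and then $\sigma_0\to\infty$.

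Lattices are not always the right choice, however. For a full-rank lattice $\Lambda$, let $\pi_\Lambda(x)$ be a lattice point nearest to $x$. Consider first controllers of the form
\begin{equation}
\label{eq:lattice}
f(x)=\alpha x+\alpha'\big(x-\pi_\Lambda(x)\big),\qquad\alpha,\alpha'\in\R .
\end{equation}
This class contains the lattice quantizers of~\cite{GPS}. It also contains their sloped versions, which apply a linear scaling and then dirty-paper coding over a lattice.

\begin{corollary}
\label{cor:lattice}
Fix $m$ and $\sigma_0>1/2$ with $A_m(\nu)>\tau_m^{\mathrm{lat}}$. There is a $\delta>0$ such that, for all small $k$, no choice of $\Lambda,\alpha,\alpha'$ in~\eqref{eq:lattice} and of the second controller attains a fraction $1-\delta$ of the optimal gain.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:lattice}.
\end{IEEEproof}

The hypothesis holds for $m=9$ and every $\sigma_0>1/2$, because $\tau_9\geq306$~\cite{LS} while $\tau_9^{\mathrm{lat}}=272$~\cite{Watson}. It holds for $m=2$ and $1/2<\sigma_0\leq1.37$, where $A_2(\nu)\geq7$. It also holds for every $m\geq2$ once $\sigma_0$ is close enough to $1/2$.

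\section{Packing-based strategies attain the optimal cost to leading order}
\label{sec:packing}

If $\sigma_0$ grows as $k\to0$, the state can reach beyond the first layer of quantization points. Lemma~\ref{lem:sep} does not involve $\sigma_0$, and it still determines the leading term of the cost. Let
\[
D(s)=\inf_{\mathcal P}\ \E\dist(X,\mathcal P)^2,
\]
where $\mathcal P$ ranges over the nonempty sets in $\R^m$ whose points are at mutual distance at least $s$. These are the centres of packings by balls of diameter $s$.

\begin{theorem}
\label{thm:packing}
Fix $m\geq1$. As $k\to0$, uniformly over $\sigma_0\geq1/2$,
\[
\Jmin(m,k^2,\sigma_0^2)\sim\frac{k^2}{m}\,D\big(\sqrt{8\ln(1/k^2)}\big).
\]
This cost is attained asymptotically when both controllers quantize to a suitable packing. If $m=2$ and $\sigma_0^2/\ln(1/k^2)\to\infty$, the packing can be taken to be a hexagonal lattice, and $\Jmin\sim\frac59k^2\ln(1/k^2)$.
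\end{theorem}

\begin{IEEEproof}
We need two facts about $D$. First, for $\theta\geq1$ the density of $X/\theta$ is at most $\theta^m$ times that of $X$. Hence $D(s)\leq D(\theta s)\leq\theta^{m+2}D(s)$. Second, $D(s)\geq0.003$ for $s\geq1$. To see this, note that $U=\{x:\dist(x,\mathcal P)\leq0.1\}$ is disjoint from its translate by a vector of length $0.3$. Such a translation changes probabilities by at most $0.3/(\sigma\sqrt{2\pi})\leq0.3$, so $\Pr(X\in U)\leq0.65$.

For the upper bound, let both controllers quantize to a set with separation $s=\sqrt{8L}+2$. The estimation error is zero unless $|Z|\geq\sqrt{2L}+1$, and it never exceeds $2|Z|$. The second stage therefore costs $o(\eps)$, and $m\Jmin\leq\eps D(s)+o(\eps)$.

For the lower bound, take any $(f,g)$ and choose one point from each cluster of Lemma~\ref{lem:sep}. Enlarge this set to a $d_0$-separated set $\mathcal P$ to which no point can be added. If $f(x)$ lies in a cluster, then $\dist(x,\mathcal P)\leq|x-f(x)|+r$. If it does not, then $\dist(x,\mathcal P)^2\leq d_0^2\leq L^3\leq V_g(f(x))/\eps$. In both cases
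\[
\dist(x,\mathcal P)\leq r+\sqrt{c_g(x,f(x))/\eps}.
\]
Minkowski's inequality gives $\sqrt{D(d_0)}\leq r+\sqrt{m\Jmin/\eps}$. Since $d_0\sim s\sim\sqrt{8L}$ and $r\to0$, the two facts about $D$ show that the bounds match.

Now let $m=2$ and $\sigma/s\to\infty$. Rescale so that $s=1$. After adding points to $\mathcal P$ we may assume that $\dist(\cdot,\mathcal P)\leq1$. We use two classical results~\cite{FT}. By Thue's packing theorem, at most $(2/\sqrt3+o(1))M^2$ points of $\mathcal P$ lie within distance $1$ of a square of side $M$, as $M\to\infty$. By Fejes T\'oth's moment theorem, the mean squared distance from a uniform point of that square to any $n$ points is at least $5M^2/(18\sqrt3\,n)$. The mean of $\dist(\cdot,\mathcal P)^2$ over each such square is thus at least $5/36-o(1)$. For the hexagonal lattice it is $5/36+o(1)$. For fixed $M$, the law of $X$ approaches in total variation a mixture of uniform laws on such squares. Letting $M\to\infty$ afterwards gives $D(s)\sim\frac5{36}s^2$. Finally, $\frac12\cdot\frac5{36}\cdot8=\frac59$.
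\end{IEEEproof}

Thus the hexagonal strategy proposed in~\cite{GPS} is asymptotically optimal when the state is spread widely. In the limit $k\to0$, the relevant figure of merit is the mean squared quantization error at a given packing radius, rather than the packing-covering ratio.

\section{Discussions and conclusions}
\label{sec:conclusions}

Sphere packing is part of the finite-dimensional counterexample itself. As $\sigma_0$ ranges over $(1/2,\infty)$, $\nu$ ranges over $(0,1)$. By Theorem~\ref{thm:main}, the optimal cost at length $m$ therefore determines the size of the largest spherical code in $\R^m$ for every angle up to $60^\circ$. Letting the angle tend to zero, it also determines the sphere-packing density of $\R^{m-1}$~\cite{HZ}. A formula for the optimal cost at length $4$ would contain the answer to Kepler's problem.

It is natural to expect longer vectors to be cheaper, and concatenating strategies shows that the cost does not increase when $m$ is replaced by a multiple of $m$. Corollary~\ref{cor:kissing} casts doubt on anything stronger. If $\Jmin(25,k^2,\sigma_0^2)\leq\Jmin(24,k^2,\sigma_0^2)$ held for all parameters, then $\tau_{25}\geq\frac{25}{24}\tau_{24}=204750$. The best construction we know of has $197580$ points~\cite{Yang}. We conjecture that the optimal cost is not monotone in $m$.

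Our results are asymptotic. The convergence in Theorem~\ref{thm:main} is not claimed to be uniform in $m$ or $\sigma_0$, and we have not estimated how small $k$ must be. The theorem also describes only the first layer of quantization points. It remains open how the later layers are arranged, and which code an exact optimizer selects when there are many maximal ones.

\appendices

\section{Proof of Lemma~\ref{lem:onepoint}}
\label{app:onepoint}

Let $(a,t)$ be admissible. Put $\ell=\ln(1/p)$, $\omega=a(2t-a)$ and $\rho=\frac12\ln(4\pi\beta L)$. Then $\omega=o(L)$ and $\sigma e^\rho=t_0\sqrt{2\pi}$. We will use the identity
\begin{equation}
\label{eq:id}
4q\sigma^2=\frac1\beta+\frac\nu2 .
\end{equation}
Mills' ratio gives $\ell=t^2/(2\sigma^2)+\rho+o(1)$ and $\E[X'-t\mid X'>t]\sim\sigma^2/t$. Hence
\begin{equation}
\label{eq:first}
\E[2aX'-a^2;X'>t]=p\,(\omega+4\sigma^2+o(1)).
\end{equation}
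Since $4t^2=a^2+2\omega+\omega^2/a^2$, we also have
\begin{equation}
\label{eq:asq}
a^2=8\sigma^2(\ell-\rho)-2\omega+o(1+|\omega|).
\end{equation}

To evaluate $B$, let $d=a/2-\ell/a$, so that $d/a\to\nu/2$. Substitute $y=a-d+w/a$. Then $p\phi(y-a)/\phi(y)=e^w$, and dominated convergence gives
\[
B(a,p)=ap\,\phi(d)\int_{\R}\frac{e^{wd/a-w^2/(2a^2)}}{1+e^w}\,dw
\sim\frac{\pi a p\,\phi(d)}{\sin(\pi\nu/2)}\sim\frac{\sigma e^{\rho}\,p\,e^{-d^2/2}}{\sin(\pi\nu/2)} .
\]
Because $(a-d)/a\to1-\nu/2\in(\frac12,1)$, the range $a/4\leq y\leq2a$ corresponds to a range of $w$ that exhausts $\R$. This proves (ii).

Expanding the square gives the exact formula
\[
\frac{d^2}2=\frac{qa^2}{2}-\frac{\nu\ell}{2}+\frac{\big(\ell-a^2/(8\sigma^2)\big)^2}{2a^2}.
\]
By~\eqref{eq:asq}, the last term is $O((\rho^2+\omega^2)/L)=o(1+|\omega|)$. Using~\eqref{eq:asq} and~\eqref{eq:id} in the other two terms,
\[
d^2/2=\ell/\beta-4q\sigma^2\rho-q\omega+o(1+|\omega|).
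\]
Let $\ell_*=\ln(1/p_*)$. By~\eqref{eq:Gamma} and~\eqref{eq:id},
\begin{equation}
\label{eq:lstar}
\frac{\ell_*}{\beta}=L+(1+4q\sigma^2)\rho+\ln\frac{q\sigma}{\sin(\pi\nu/2)}+\frac{2q}{\nu}.
\end{equation}
Change variables to $z=\ell-\ell_*$ and $s=q(\omega-2/\nu)$. The formulas above become
\[
\eps p=q\beta\,\Gamma e^{-z},\qquad q(\omega+4\sigma^2)=1+s+\frac1\beta,\qquad \frac{qB(a,p)}{\eps p}=e^{s-z/\beta+o(1+|s|)} .
\]
With~\eqref{eq:first}, they give
\begin{equation}
\label{eq:limit}
\frac{\widetilde G}{\Gamma}=e^{-z}\Big[1+\beta\big(1+s-e^{s-z/\beta+o(1+|s|)}\big)+o(1)\Big],
\end{equation}
and the same expansion holds for $G$.

Suppose that $\widetilde G\geq\Gamma/2$ along a sequence. The bracket in~\eqref{eq:limit} is then positive, which forces $s\geq-C$ and $s/2\leq z/\beta+C$. So $z$ is bounded below. Also $\frac12\leq e^{-z}(C+2z)$, so $z$ is bounded above, and therefore $s$ is bounded. At a limit point $(s,z)$, the right side of~\eqref{eq:limit} tends to
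\[
e^{-z}\big[1+\beta(1+s-e^{s-z/\beta})\big]\leq e^{-z}(1+z)\leq1 .
\]
Both inequalities are instances of $e^x\geq1+x$, and both are equalities only if $s=z=0$. This proves the bound in (iii). If the bound is attained, then $s,z\to0$. Hence $p\sim p_*$, $t=t_*+o(1)$, and $a=2t-\omega/a=a_*+o(1)$.

For (i), $\ell_*\sim\beta L$ shows that $(a_*,t_*)$ is admissible. For this pair $z=0$ and $s\to0$, so $G\sim\Gamma$ and $B\sim\eps p_*/q$. Finally, \eqref{eq:asq}, \eqref{eq:lstar} and~\eqref{eq:id} give
\[
\frac{\nu^2a_*^2}{8}=\frac{\ell_*-\rho}{\beta}+O(1)=L+\Big(1+\frac\nu2\Big)\rho+O(1).
\]
Since $a_*=O(e^\rho)$, we get $a_*^2Q(\nu a_*/2)\leq Ca_*e^{-\nu^2a_*^2/8}=O(\eps e^{-\nu\rho/2})=o(\eps)$.

\section{Proof of Lemma~\ref{lem:reduce}}
\label{app:reduce}

\textit{Step 1: clusters.} Let $\bar g$ be $g$ followed by projection onto the closed ball of radius $5L$, and write $V=V_{\bar g}$. Then $V$ is continuous, and $V(u)\leq V_g(u)$ for $|u|\leq5L$. By Lemma~\ref{lem:sep}, the set
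\[
K=\{u:\ |u|\leq5L,\ V(u)\leq\eps L^3\}
\]
splits into compact clusters of diameter at most $r$, at mutual distance at least $d_0$. Comparing volumes shows that there are at most $(1+10L/d_0)^m\leq L^m$ of them.

\textit{Step 2: centering.} Translating both controllers leaves the estimation cost unchanged, so we first fix a centre. Since $\Delta\geq0$,
\[
\E\big[\eps|X|^2+c_g(X,f(X))\big]\leq2m\sigma^2\eps .
\]
Some value $u'$ of $f$ therefore has $|u'|=O(1)$ and $V(u')=O(\eps)$. For $|u-u'|\leq1$, the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio gives
\[
|\E\,\bar g(u+Z)-u'|\leq\sqrt{V(u')}\;e^{|u-u'|^2/2}=O(\sqrt\eps).
\]
The continuous map $u\mapsto\E\,\bar g(u+Z)$ thus sends the unit ball around $u'$ into itself. By Brouwer's theorem it has a fixed point $u_0$, and $|u_0-u'|=O(\sqrt\eps)$. The mean minimizes squared error, so~\eqref{eq:compare} gives $V(u_0)\leq\E|\bar g(u_0+Z)-u'|^2=O(\eps)$. In particular $u_0$ belongs to a cluster, which we call $K_0$. Define
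\[
h(y)=\bar g(u_0+y)-u_0-\kappa y .
\]
Then $\E h(Z)=0$, $\eta=\E|h(Z)|^2=O(\eps)$, and $|h(y)|\leq6L+|y|$.

Let $K_1,\dots,K_n$ be the other clusters. Let $u_j$ minimize $V$ on $K_j$, and set $v_j=u_j-u_0$. Then $V_j=V(u_j)$, and (a) holds. For $0\leq j\leq n$ let $S_j=\{|X|\leq L,\ f(X)\in K_j\}$.

\textit{Step 3: the central cluster.} Define
\begin{gather*}
F(v)=\int(v-\kappa y)\cdot h(y)\,\varphi(y-v)\,dy,\\
c_{\mathrm{lin}}(x)=\eps(1-\lambda)|x|^2+m\kappa^2,\qquad \chi(x)=-2\eps(1-\lambda)\,u_0\cdot x-2F(\lambda x).
\end{gather*}
Here $c_{\mathrm{lin}}(x)$ is the cost of the linear strategy given $X=x$, so $\E\,c_{\mathrm{lin}}(X)=m\Jlin$. By~\eqref{eq:orth}, $\E\chi(X)=0$. We have $V(u_0+v)=\E|(1-\kappa)v-\kappa Z-h(v+Z)|^2$. Completing the square in $v$ gives the identity
\begin{align}
\eps|x-u_0-v|^2+V(u_0+v)={}&c_{\mathrm{lin}}(x)+\chi(x)+\eps|u_0|^2+\E|h(v+Z)|^2\nonumber\\
&+\big(\eps+(1-\kappa)^2\big)|v-\lambda x|^2\nonumber\\
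&+2\eps\,u_0\cdot(v-\lambda x)-2\big(F(v)-F(\lambda x)\big).
\label{eq:square}
\end{align}
With $M_v=e^{v\cdot Z-|v|^2/2}$, and using $\E h(Z)=0$,
\[
\nabla F(v)=\E\big[h(Z)(M_v-1)\big]+\E\big[\big((v-\kappa Z)\cdot h(Z)\big)(Z-v)M_v\big].
\]
Since $\E(M_v-1)^2=e^{|v|^2}-1$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:F}
|F(v)|+|\nabla F(v)|\leq C(|v|+\kappa)\sqrt\eta\qquad\text{for }|v|\leq1 .
\end{equation}

Now let $|x|\leq L$ and $|v|\leq r$. Then $|\lambda x|\leq r$ too. The last two lines of~\eqref{eq:square} add up to at least
\[
\tfrac12|v-\lambda x|^2-2|v-\lambda x|\big(\eps|u_0|+Cr\sqrt\eta\big)\geq-2\big(\eps|u_0|+Cr\sqrt\eta\big)^2\geq-o(1)\,\Theta,
\]
where $\Theta=\eps|u_0|^2+\eta$. By~\eqref{eq:compare}, $\E|h(v+Z)|^2\geq(1-o(1))\eta-\eps^{2+\beta}$. So for some positive $\zeta_0=o(1)$, the function
\[
b(x)=c_{\mathrm{lin}}(x)+\chi(x)+(1-\zeta_0)\Theta-\eps^{2+\beta}
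\]
satisfies
\begin{equation}
\label{eq:core}
b(X)-c_g(X,f(X))\leq0\quad\text{on }S_0 .
\end{equation}

\textit{Step 4: the other states.} We have $\E\,b(X)=m\Jlin+(1-\zeta_0)\Theta-\eps^{2+\beta}$. Also $|b(x)|\leq C(L^2+|x|^2)$, so $\E[|b(X)|;|X|>L]\leq\eps^{2+\beta}$. Since $c_g\geq0$, it follows that
\begin{equation}
\label{eq:account}
\Delta+(1-\zeta_0)\Theta\leq\E\big[b(X)-c_g(X,f(X));\,|X|\leq L\big]+2\eps^{2+\beta}.
\end{equation}
For $|x|\leq L$, \eqref{eq:F} gives $F(\lambda x)=O(\eps^{3/2}L)$, and hence
\[
b(x)\leq\eps|x-u_0|^2+\eta+o(\eps)\leq2\eps L^2 .
\]
If $|x|\leq L$ and $f(x)\notin K$, then either $|x-f(x)|\geq4L$ or $V_g(f(x))>\eps L^3$. In both cases
\begin{equation}
\label{eq:bad}
b(x)-c_g(x,f(x))\leq-\eps .
\end{equation}
On $S_j$ with $j\geq1$, the choice of $u_j$ gives $c_g(X,f(X))\geq\eps|X-u_j|^2+V_j-O(\eps Lr)$. Therefore, uniformly in $j$,
\begin{equation}
\label{eq:far}
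b(X)-c_g(X,f(X))\leq\eps\big(2a_j(X-u_0)\cdot e_j-a_j^2\big)-V_j+\eta+o(\eps)\quad\text{on }S_j .
\end{equation}

\textit{Step 5: the centre is close to the origin.} The right side of~\eqref{eq:far} is at most $C\eps L^2$. It is positive only if $X\cdot e_j\geq d_0/2-C$, which has probability $\eps^{1/\sigma^2+o(1)}$. Since $\Delta\geq0$ and $n\leq L^m$, \eqref{eq:core}--\eqref{eq:far} give
\[
\Theta\leq\eps^{1+1/\sigma^2-o(1)}+3\eps^{2+\beta}.
\]
Thus $L|u_0|\to0$ and $\eta=o(\eps)$. We can now choose $\zeta=o(1)$, with $\zeta\geq\max\{\zeta_0,|u_0|+r\}$, so that the right side of~\eqref{eq:far} is at most $P_j$ for every $j\geq1$. This choice gives (b). For (c), substitute \eqref{eq:core}, \eqref{eq:bad} and~\eqref{eq:far} into~\eqref{eq:account}, and use $\eps\Pr(|X|>L)\leq\eps^{2+\beta}$.

\section{Proof of Corollary~\ref{cor:lattice}}
\label{app:lattice}

Suppose the claim fails. Then along some sequence $k\to0$, strategies of the form~\eqref{eq:lattice} have gain $(A-o(1))\Gamma$, and so they satisfy~\eqref{eq:structure}. Write $t=t_*$. For fixed $s<1$, the density of $X$ on the ball $|x|\leq st$ is at least $p_*^{s^2+o(1)}$. Since $f(X)=o(1)$ outside an event of probability $O(p_*)$,
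\begin{equation}
\label{eq:flat}
f=o(1)\text{ on }\{|x|\leq st\},\text{ except on a set of volume }o(1).
\end{equation}
Let $\mu$ be the length of a shortest nonzero vector of $\Lambda$. We may assume that $\mu/t$ has a limit in $[0,\infty]$.

\textit{Case 1: the limit is less than $2$.} For some fixed $s<1$, a multiple $w$ of a shortest vector satisfies $t/2\leq|w|\leq2st-2$. For almost every $x$ we have $f(x+w/2)-f(x-w/2)=\alpha w$. Applying~\eqref{eq:flat} to the points $x\pm w/2$ with $|x|\leq1$ gives $\alpha t\to0$. Thus
\[
|f(x)|=|\alpha'|\dist(x,\Lambda)+o(1)\qquad\text{for }|x|\leq2t .
\]
Let $r_c$ be the covering radius of $\Lambda$, let $\mathcal V$ be the Voronoi cell of $0$, and put $R=\min\{r_c,t/2\}$. We claim that the set $\{|x|\leq3t/4:\dist(x,\Lambda)\geq R/2\}$ has volume bounded below. If $r_c\geq1$, it contains the ball of radius $1/2$ around a point of $\mathcal V$ of norm $R$. If $r_c<1$, take $y\in\mathcal V$ with $|y|=r_c$. The subset $\frac34y+\frac14\mathcal V$ of $\mathcal V$ is at distance at least $r_c/2$ from $\Lambda$. So the set in question contains a fraction $4^{-m}$ of every Voronoi cell that meets the unit ball. This proves the claim, and~\eqref{eq:flat} now gives $\alpha'R\to0$.

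For $|x|\leq2t$ we have $\dist(x,\Lambda)\leq\min\{r_c,|x|\}\leq4R$. Hence $f=o(1)$ on that whole ball. Its complement has probability $o(p_*)$, which contradicts~\eqref{eq:structure}.

\textit{Case 2: the limit is at least $2$.} On $|x|\leq t/2$ we have $f(x)=(\alpha+\alpha')x$. So~\eqref{eq:flat} gives $(\alpha+\alpha')t\to0$. Since $\Pr(|X|>t+1)=o(p_*)$, \eqref{eq:structure} provides points $x_1,\dots,x_A$ with $|x_j|\leq t+1$ and
\[
-\alpha'\pi_\Lambda(x_j)=a_*e_j+o(1).
\]
The lattice vectors $\pi_\Lambda(x_j)$ are therefore distinct and nonzero. Their lengths lie between $\mu$ and $2|x_j|\leq(1+o(1))\mu$. Divide them by $\mu$ and pass to a subsequential limit. We obtain $A$ distinct unit vectors, every integer combination of which is either zero or of length at least $1$. They generate a lattice with at least $A$ shortest vectors, and long orthogonal vectors can be added to make its rank $m$. This contradicts $A>\tau_m^{\mathrm{lat}}$.

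\end{document}
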